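# A Direct Convergence Proof for General Projective Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Eckstein–Svaiter convergence theorem for projective splitting of $n$ maximal monotone operators on a real Hilbert space. If the sum has a zero, then the method converges weakly to one, under the original bounds on its parameter matrices, relaxation factors and relative errors. As in Bauschke's refinement of the theorem, neither finite dimension nor maximality of the sum is required. We describe the extended solution set by affine inequalities and observe that the iterates satisfy each of them in the limit. This observation takes the place of the separate graph-closedness results used in earlier proofs. Apart from elementary algebra, the argument needs only the definition of maximal monotonicity and basic facts about weak convergence.

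## 1 Background and introduction

Let $T_1,\dots,T_n$, $n\ge 2$, be maximal monotone operators on a real Hilbert space $\mathcal H$. Our subject is the problem of finding $z\in\mathcal H$ with

$$0\in T_1(z)+\cdots+T_n(z). \tag{1}$$

Projective splitting, introduced by Eckstein and Svaiter in [8] for $n=2$ and in [9] for general $n$, works with a primal-dual pair. Each iteration selects one point in the graph of each operator, builds from these points a halfspace containing all primal-dual solutions, and takes a relaxed projection step toward it. The scheme of [9] permits varying stepsizes, a varying order of evaluation, reuse of results within an iteration, and inexact resolvents. The main theorem, [9, Proposition 7], asserts weak convergence when (1) is solvable and either $\mathcal H$ is finite-dimensional or $T_1+\cdots+T_n$ is maximal. (We follow the numbering of the July 2007 preprint; the theorem is Proposition 4.2 in the journal.)

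The delicate step is to show that weak cluster points are solutions, since the graph of a maximal monotone operator need not be weakly closed. Earlier proofs handle it in two main ways.

The first is a closedness lemma for several operators. The original lemma [9, Proposition 8] uses maximality of the sum. Bauschke [2] removed that assumption, and so strengthened the main theorem, by applying the demiclosedness principle to a firmly nonexpansive map built from a resolvent. Another proof of his lemma appears in [3, Corollary 25.5], and Alotaibi, Combettes and Shahzad [1, Proposition 2.4] extend it to linearly composed operators. Later analyses such as [11] invoke these results, as does Svaiter's streamlined treatment of Douglas–Rachford splitting [16].

The second way is to embed the method in a general algorithm for one maximal monotone operator on a larger space. Giselsson [10] and Bùi [4] do this for forms of the Combettes–Eckstein method [7], using nonlinear or warped resolvents. See also [5, 6], the inexact warped resolvents of [12], and Sicre's analysis through an inexact proximal point method [15].

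Here we prove the theorem, in Bauschke's stronger form, with neither device. The method uses one affine separator per iteration. We consider the whole family of separators, which determines the solution set. A single inequality shows that the distance from the iterate to the selected graph points tends to zero. Monotonicity then forces every *fixed* separator to be asymptotically nonpositive along the iterates, and affine inequalities pass to weak limits.

The ingredients have known sources. The separators and the estimates in Section 4 come from [9]. The description of the solution set as an intersection of halfspaces is, for two operators, [1, Proposition 2.2(iii)], the closest earlier result; in that paper, however, cluster points are identified by the separate Proposition 2.4. Testing a limit against a fixed graph point is the classical Minty–Browder device, and uniqueness of the cluster point is Opial's argument [14]. Our contribution is the shorter route through these ingredients, and we prove everything that the route uses.

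Section 2 describes the solution set. Section 3 proves convergence of an abstract scheme under one inequality, and Section 4 verifies that inequality for the algorithm of [9]. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2 The extended solution set as an intersection of halfspaces

Powers of $\mathcal H$ carry the product inner product, and $\rightharpoonup$ denotes weak convergence. An operator $T$ is monotone if $\langle z-x,w-y\rangle\ge0$ whenever $w\in T(z)$ and $y\in T(x)$. It is maximal if, in addition, for each $w\notin T(z)$ there is a pair $y\in T(x)$ violating this inequality. Put

$$
\begin{aligned}
V&=\{(z,w_1,\dots,w_n)\in\mathcal H^{n+1}\mid w_1+\cdots+w_n=0\},\\
S&=\{(z,w_1,\dots,w_n)\in V\mid w_i\in T_i(z)\text{ for all }i\},\\
G&=\{(x,y)\in\mathcal H^n\times\mathcal H^n\mid y_i\in T_i(x_i)\text{ for all }i\}.
\end{aligned}
$$

Thus $V$ is a closed subspace, and $S$ is the *extended solution set* of [9]. By definition, the solutions of (1) are the first components of the points of $S$.

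For $(x,y)\in G$ and $p=(z,w_1,\dots,w_n)\in V$, let $\bar x=\frac1n\sum_i x_i$ and define

$$\varphi_{x,y}(p)=\sum_i\langle z-x_i,\,y_i-w_i\rangle,\qquad g_{x,y}=\Big(\sum_i y_i,\ x_1-\bar x,\ \dots,\ x_n-\bar x\Big)\in V. \tag{2}$$

**Lemma 1** *Each $\varphi_{x,y}$ is affine and weakly continuous on $V$, with*

$$\varphi_{x,y}(p)=\langle g_{x,y},p\rangle-\sum_i\langle x_i,y_i\rangle. \tag{3}$$

*A point $p\in V$ belongs to $S$ if and only if $\varphi_{x,y}(p)\le0$ for all $(x,y)\in G$.*

*Proof.* Since $\sum_i w_i=0$, we have $\sum_i\langle z,w_i\rangle=\sum_i\langle\bar x,w_i\rangle=0$, and expanding (2) gives (3).

If $p\in S$, every term of $\varphi_{x,y}(p)$ is nonpositive by monotonicity. Suppose $p\in V\setminus S$. For each $i$ with $w_i\in T_i(z)$, take $(x_i,y_i)=(z,w_i)$, which makes the $i$th term zero. For every other $i$, and there is at least one, maximality supplies $y_i\in T_i(x_i)$ making the $i$th term positive. Then $\varphi_{x,y}(p)>0$. □

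## 3 An abstract scheme controlled by one residual

We first leave the selection of graph points unspecified. Write $p^k=(z^k,w_1^k,\dots,w_n^k)$.

**Algorithm 1** *Fix $0<\underline\rho\le\overline\rho<2$ and $p^0\in V$. For $k=0,1,\dots$:*

1. *Select $(x^k,y^k)\in G$, and abbreviate $\varphi_k=\varphi_{x^k,y^k}$ and $g^k=g_{x^k,y^k}$.*
2. *If $g^k=0$, that is, if the $x_i^k$ coincide and $\sum_i y_i^k=0$, set $p^{k+1}=(x_1^k,y_1^k,\dots,y_n^k)$.*
3. *If $g^k\ne0$, select $\rho_k\in[\underline\rho,\overline\rho]$ and set*

$$p^{k+1}=p^k-\rho_k\theta_k g^k,\qquad \theta_k=\frac{\varphi_k(p^k)}{\|g^k\|^2}. \tag{4}$$

All the iterates lie in $V$. Define the residual $r_k\ge0$ by

$$r_k^2=\sum_i\|z^k-x_i^k\|^2+\sum_i\|y_i^k-w_i^k\|^2. \tag{5}$$

**Proposition 2** *Suppose that (1) has a solution and that, for some $\delta>0$, Algorithm 1 satisfies*

$$\varphi_k(p^k)\ge\delta r_k^2\qquad\text{for all }k. \tag{6}$$

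*Then $r_k\to0$, and $\{p^k\}$ converges weakly to a point of $S$.*

*Proof.* **Descent.** Take any $p^*\in S$. Lemma 1 gives $\varphi_k(p^*)\le0$, so

$$\langle g^k,p^k-p^*\rangle=\varphi_k(p^k)-\varphi_k(p^*)\ge\varphi_k(p^k)\ge\delta r_k^2. \tag{7}$$

Because $\sum_i w_i^k=0$, and because the mean of the $x_i^k$ minimizes the sum of squared distances to them,

$$\|g^k\|^2\le\Big\|\sum_i(y_i^k-w_i^k)\Big\|^2+\sum_i\|x_i^k-z^k\|^2\le n r_k^2 .$$

If $g^k\neq0$, it follows that $\theta_k\ge\delta/n$. Expanding the square in (4) and using (7), we obtain, with $c=\underline\rho(2-\overline\rho)\delta^2/n>0$,

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\rho_k(2-\rho_k)\theta_k\varphi_k(p^k)\le\|p^k-p^*\|^2-c\,r_k^2. \tag{8}$$

If $g^k=0$, then (7) gives $r_k=0$, so $p^{k+1}=p^k$ and the inequality between the two ends of (8) still holds. Hence $\|p^k-p^*\|$ converges for every $p^*\in S$, the sequence $\{p^k\}$ is bounded, and $r_k\to0$.

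**Cluster points.** Fix $(a,b)\in G$. By monotonicity, $\sum_i\langle x_i^k-a_i,\,b_i-y_i^k\rangle\le0$. Subtracting this sum from $\varphi_{a,b}(p^k)=\sum_i\langle z^k-a_i,\,b_i-w_i^k\rangle$ gives

$$\varphi_{a,b}(p^k)\le\sum_i\langle z^k-x_i^k,\,b_i-w_i^k\rangle+\sum_i\langle x_i^k-a_i,\,y_i^k-w_i^k\rangle\longrightarrow0, \tag{9}$$

because in each inner product one factor has norm at most $r_k$ and the other is bounded. Every weak cluster point $p$ of $\{p^k\}$ lies in $V$, so weak continuity yields $\varphi_{a,b}(p)\le0$. As $(a,b)\in G$ was arbitrary, $p\in S$ by Lemma 1.

**Uniqueness.** Let $p$ and $q$ be weak cluster points. Both lie in $S$, so

$$2\langle p^k,p-q\rangle=\|p^k-q\|^2-\|p^k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Taking the limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. A bounded sequence in a Hilbert space has a weak cluster point, and converges weakly if it has only one. □

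## 4 Convergence of general projective splitting

For a real $n\times n$ matrix $\mathbf L=[\ell_{ij}]$, let $\|\mathbf L\|$ be its spectral norm and let $\kappa(\mathbf L)$ be the least eigenvalue of $\frac12(\mathbf L+\mathbf L^\top)$. Note that $\kappa(\mathbf L)\le\|\mathbf L\|$. The matrix acts on $\mathcal H^n$ by $(\mathbf Lu)_i=\sum_j\ell_{ij}u_j$. The next fact is [9, Lemma 6], with its coordinate proof condensed.

**Lemma 3** *For all $u\in\mathcal H^n$, we have $\langle u,\mathbf Lu\rangle\ge\kappa(\mathbf L)\|u\|^2$ and $\|\mathbf Lu\|\le\|\mathbf L\|\,\|u\|$.*

*Proof.* Let $\{f_m\}$ be an orthonormal basis of the span of $u_1,\dots,u_n$, and let $t_m=(\langle u_i,f_m\rangle)_{i=1}^n\in\mathbb R^n$. Then $\|u\|^2$, $\langle u,\mathbf Lu\rangle$ and $\|\mathbf Lu\|^2$ are the sums over $m$ of $\|t_m\|^2$, $\langle t_m,\mathbf Lt_m\rangle$ and $\|\mathbf Lt_m\|^2$, respectively. Apply the corresponding inequalities in $\mathbb R^n$ to each $t_m$. □

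The following is [9, Algorithm 3] in our notation. The matrix $\mathbf L_k$ is called $\mathbf\Lambda_k^{-1}\mathbf A_k$ there, and (4) is the vector form of the updates (43)–(46) of that paper.

**Algorithm 2** *Fix $\beta,\zeta>0$ and $\sigma\in[0,1)$. Run Algorithm 1, carrying out step 1 as follows.*

*Select a permutation $\pi_k$ of $\{1,\dots,n\}$, stepsizes $\lambda_i^k>0$, and real numbers $\alpha_{ij}^k$ for $j<i$. The lower triangular matrix $\mathbf L_k$ with diagonal entries $1/\lambda_i^k$ and entries $-\alpha_{ij}^k/\lambda_i^k$ below the diagonal must satisfy*

$$\kappa(\mathbf L_k)\ge\zeta,\qquad\|\mathbf L_k\|\le\beta. \tag{10}$$

*Then find $(x^k,y^k)\in G$ such that, for $i=1,\dots,n$,*

$$x_{\pi_k(i)}^k+\lambda_i^ky_{\pi_k(i)}^k=z^k+\sum_{j<i}\alpha_{ij}^k\big(x_{\pi_k(j)}^k-z^k\big)+\lambda_i^kw_{\pi_k(i)}^k+e_i^k, \tag{11}$$

*with errors $e_i^k\in\mathcal H$ obeying*

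$$\sum_i(\lambda_i^k)^{-2}\|e_i^k\|^2\le\sigma^2\kappa(\mathbf L_k)^2\sum_i\|x_i^k-z^k\|^2. \tag{12}$$

By Minty's theorem [13], one can always solve (11) with zero errors by evaluating $n$ resolvents in turn. The convergence proof does not use this fact; it applies to any sequences that satisfy the recursions.

**Proposition 4 (Eckstein–Svaiter [9], Bauschke [2])** *Let $T_1,\dots,T_n$ be maximal monotone operators on a real Hilbert space, and suppose that (1) has a solution. For any sequences generated by Algorithm 2, there exist $z^\infty$ and $w_i^\infty\in T_i(z^\infty)$ with $\sum_i w_i^\infty=0$ such that, for every $i$,*

$$z^k\rightharpoonup z^\infty,\qquad x_i^k\rightharpoonup z^\infty,\qquad w_i^k\rightharpoonup w_i^\infty,\qquad y_i^k\rightharpoonup w_i^\infty .$$

*In particular, $z^\infty$ solves (1).*

*Proof.* Fix $k$, and define $u,v,d\in\mathcal H^n$ by

$$u_i=z^k-x_{\pi_k(i)}^k,\qquad v_i=y_{\pi_k(i)}^k-w_{\pi_k(i)}^k,\qquad d_i=e_i^k/\lambda_i^k .$$

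Reordering a sum does not change it, so $\varphi_k(p^k)=\langle u,v\rangle$ and $r_k^2=\|u\|^2+\|v\|^2$. Conditions (11) and (12) read

$$v=\mathbf L_ku+d,\qquad\|d\|\le\sigma\kappa(\mathbf L_k)\|u\|.$$

Lemma 3, the Cauchy–Schwarz inequality and (10) now give

$$\langle u,v\rangle\ge(1-\sigma)\kappa(\mathbf L_k)\|u\|^2\ge(1-\sigma)\zeta\|u\|^2,\qquad \|v\|\le(1+\sigma)\|\mathbf L_k\|\,\|u\|\le2\beta\|u\|.$$

Thus (6) holds with $\delta=(1-\sigma)\zeta/(1+4\beta^2)$. By Proposition 2, $p^k\rightharpoonup(z^\infty,w_1^\infty,\dots,w_n^\infty)\in S$ and $r_k\to0$. In view of (5), $x_i^k$ and $y_i^k$ have the same weak limits as $z^k$ and $w_i^k$, respectively. □

## 5 Consequences and comparisons

### 5.1 The closedness lemma as a by-product

Although we did not need the closedness lemma of [9, Proposition 8] and [2, Corollary 3], it follows from (9). Suppose that $(x^k,y^k)\in G$ and that, for all $i$ and $j$,

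$$(x_i^k,y_i^k)\rightharpoonup(z,w_i),\qquad x_i^k-x_j^k\to0,\qquad \sum_l y_l^k\to0.$$

Set $z^k=\frac1n\sum_l x_l^k$ and $w_i^k=y_i^k-\frac1n\sum_l y_l^k$. Then $p^k\in V$, $p^k\rightharpoonup(z,w_1,\dots,w_n)$ and $r_k\to0$. The paragraph containing (9) uses only that $\{p^k\}\subset V$ is bounded and $r_k\to0$. It therefore shows that $(z,w_1,\dots,w_n)\in S$.

### 5.2 What has been removed

The table compares our proof with that of [9] as improved by [2].

| Task | In [9] and [2] | Here |
|---|---|---|
| Closedness and convexity of $S$ | A separate lemma | Not used |
| Vanishing residuals | General projection theory, then successive limits for the projection step, the gradient, the separator value and the two residuals | Inequality (8) |
| Cluster points lie in $S$ | Appendix A of [9], or a resolvent construction and the demiclosedness principle | Inequality (9) and Lemma 1 |
| Parameter estimates | Permutation matrices, two auxiliary matrices and Appendix B of [9] | Relabeling and Lemma 3 |

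The alternative closedness proof in [3], on which [1] relies, exploits the same orthogonality that makes our separators affine. It works with the graph points $(x^k,y^k)$: one decomposes them along a subspace and its complement, proves convergence of the inner products $\langle x^k,y^k\rangle$, and applies a closedness criterion to the product operator. We evaluate the separators at $p^k$, where the bilinear term $\sum_i\langle z^k,w_i^k\rangle$ is identically zero, so these steps do not arise.

The single-operator approach must construct an auxiliary operator, establish its maximality, match the iteration to a general algorithm, and then use the convergence theorem for that algorithm. That theorem itself requires descent, cluster-point and uniqueness arguments like those of Proposition 2. Here the three arguments are applied directly to the given iterates.

## 6 Conclusions

For a solvable problem (1), weak convergence of general projective splitting under (10)–(12) follows from two uses of the separators. The current separator gives the descent inequality (8), and the fixed separators identify the limit through (9). Maximality is used once, in Lemma 1, and only through its definition. The convergence statement is that of [9] and [2]; what we offer is a simpler proof of it. Since (9) does not depend on how the graph points were produced, it may also shorten the analysis of block-iterative variants such as [7, 11], which we have not treated.
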